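# On the failure of the Υ-information converse for covariant quantum channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Fang and Tomamichel introduced the Υ-information of a quantum channel, stated that it is a strong converse bound for covariant channels, and left the general case open. We show that it does not bound the classical capacity, even for covariant channels and even up to a constant factor.

First, for arbitrarily small $\delta$ we prove the existence of a Pauli-covariant channel whose outputs all lie between $1-\delta$ and $1+\delta$ times the maximally mixed state, and whose capacity is at least $\delta^{1-c}$ for an absolute $c>0$. Its Υ-information is at most $\log(1+\delta)$. Both bounds are small, but their ratio is unbounded.

Second, we deduce that the entanglement cost of a state can be smaller than the min-entropy of entanglement of every vector in its support.

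Third, as the main tool, we bound polynomials in $N$ Pauli operators with random commutation signs. The bound beats the usual square-root estimate by a power of $N$ per degree, for degrees up to a small power of $N$.

## I. Introduction

The classical capacity $C$ of a quantum channel is the regularization of its Holevo information $\chi$ [2], and the regularization is necessary [3]. The strong converse is now known for every finite-dimensional channel [7], but this gives no single-letter upper bound on $C$.

Wang, Fang and Tomamichel [1] proposed such a bound. They compare a channel with the completely positive maps whose outputs are all dominated by one fixed state. The relative entropy distance to these maps is the Υ-information. They proved that its regularization bounds $C$. They also stated that Υ itself is a strong converse bound for covariant channels, and identified what would be needed for general channels.

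This proposal implies a natural principle: if every output is at most $2^r$ times a fixed state, then the capacity is at most $r$. The principle holds for product codewords. To our knowledge, the known violations of additivity do not refute it. They include unbounded gaps for $\chi$ [5] and violations at every Rényi order [6]. However, they control the purity of a single output, or compare one and two uses at the same order. A counterexample needs the von Neumann entropy of two uses to fall below twice the min-entropy of one use. Covariance makes this harder, because the input can then have no preferred frame.

In Section II we recall the definitions and locate the gap in [1]. In Section III we construct covariant channels that violate the principle by an unbounded factor. Their outputs are within a factor $1\pm\delta$ of the maximally mixed state. For comparison, this property forces a channel to be entanglement breaking once $\delta$ is a small multiple of the inverse input dimension [9]. In Section IV we prove the norm bounds behind the construction. Three probabilistic lemmas are proved in the appendices.

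Several ingredients are borrowed. Free blocks and strong convergence entered the additivity problem through [4], and are used in [5]. Random commutation signs go back to Speicher and Biane [10]. The quantity we bound is a commutation index, which is usually estimated by the Lovász theta function [11]. We also use Latała's moment bound [12], its PAC-Bayesian proof [13], and the idea of revealing random coordinates to reduce correlations [14].

The construction is probabilistic, and we do not bound its output dimension. We prove that the ratio $C/\Upsilon$ is unbounded on covariant channels, and do not prove this for the difference.

## II. Constant-bounded subchannels and covariant channels

All channels are finite-dimensional, and $\log$ has base two. We write $\pi$ for the maximally mixed state, $\Phi$ for the maximally entangled state, $\tau$ for the normalized trace and $J_{\mathcal M}$ for the unnormalized Choi matrix. Without an argument, $C$ denotes an absolute constant that may change between occurrences.

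Let $\mathcal V$ be the set of completely positive maps $\mathcal M$ for which some state $\sigma$ satisfies $\mathcal M(\rho)\le\sigma$ for all states $\rho$. Following [1], put
$$\Upsilon(\mathcal N)=\max_{\phi}\min_{\mathcal M\in\mathcal V}D(\mathcal N(\phi)\|\mathcal M(\phi)),\qquad \Upsilon^\infty(\mathcal N)=\limsup_m\tfrac1m\Upsilon(\mathcal N^{\otimes m}),$$
where $\phi$ is a pure state of the input and a reference. As in [1], a channel is *covariant* if it is covariant under a finite group whose input representation is a one-design.

We call $\mathcal N$ *$\delta$-flat* if
$$(1-\delta)\pi\le\mathcal N(\rho)\le(1+\delta)\pi\quad\text{for every state }\rho .$$
In that case $\mathcal N/(1+\delta)\in\mathcal V$, so
$$\Upsilon(\mathcal N)\le\log(1+\delta).\tag{1}$$

Proposition 11 and Appendix C of [1] use subadditivity of Υ and of its Rényi version on covariant channels. That step needs $\mathcal V$ to be closed under tensor products, which it is not. A standard example [16] shows that the step fails.

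**Proposition 1.** *For $d\ge3$, the covariant channel $\mathcal W(\rho)=(\mathbb 1\operatorname{Tr}\rho-\rho^T)/(d-1)$ satisfies*
$$\Upsilon^\infty(\mathcal W)\ge\tfrac12\log\tfrac{2d}{d-1}>\log\tfrac d{d-1}\ge\Upsilon(\mathcal W).$$

**Proof.** The last inequality holds because $\frac{d-1}d\mathcal W\in\mathcal V$. Next, $\operatorname{Tr}J_{\mathcal M}G\le1$ whenever $\mathcal M\in\mathcal V$ and $G=\sum_i\rho_i\otimes E_i$, with states $\rho_i$ and a POVM $(E_i)$. The twirl $G$ of $d^2\,\Phi_{A_1A_2}\otimes\Phi_{B_1B_2}$ by $U_{A_1}\otimes U_{B_1}$ has this form, as do its tensor powers.

Schur's lemma gives $G\ge P^{\otimes2}/(d^2s)$, where $P$ is the antisymmetric projector and $s=(d-1)/(2d)$. On $2m$ maximally entangled inputs, the test $P^{\otimes2m}$ therefore has value at most $s^m$ for every $\mathcal M\in\mathcal V$. It has value $1$ for $\mathcal W^{\otimes 2m}$. Data processing finishes the proof. ∎

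This example affects only the proof in [1], since it does not show that $C(\mathcal W)>\Upsilon(\mathcal W)$. We now refute the conclusion.

## III. A covariant channel that exceeds its Υ-information

**Theorem 2.** *There is $c>0$ with the following property. For arbitrarily small $\delta>0$ there is a $\delta$-flat channel $\mathcal N$, covariant under the Pauli group of its input qubits, such that*
$$C(\mathcal N)\ge\tfrac12\chi(\mathcal N^{\otimes2})\ge\tfrac12D\big(\mathcal N^{\otimes2}(\Phi)\,\|\,\pi\otimes\pi\big)\ge\delta^{1-c}.$$

**Corollary 3.** *No inequality $C(\mathcal N)\le\mathrm{const}\cdot\Upsilon(\mathcal N)$ holds for all covariant channels.*

This follows from (1). The bound $C(\mathcal N)\le\Upsilon^\infty(\mathcal N)$ of [1] is unaffected. So are the bounds based on the semidefinite subset $\mathcal V_\beta$ [1, 8], which is closed under tensor products.

**Corollary 4.** *For arbitrarily small $\delta$ there is a state $\rho_{BE}$, with $d=\dim B$, that has the following two properties. Every unit vector in its support has all $d$ squared Schmidt coefficients in $[\frac{1-\delta}d,\frac{1+\delta}d]$. Its entanglement cost is at most $\log d-\delta^{1-c}$.*

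**Proof.** Take $\rho=V\pi V^\dagger$, where $V$ is a Stinespring isometry of $\mathcal N$. Flatness gives the first property. The state $\rho^{\otimes2}$ is the uniform mixture of the images of the Bell basis under $V^{\otimes2}$. By covariance, each image has entanglement entropy at most $2\log d-2\delta^{1-c}$. The entanglement cost is at most half the entanglement of formation of $\rho^{\otimes 2}$ [17]. ∎

The proof of Theorem 2 goes as follows. The channel weakly couples many Pauli observables $\gamma_a$ of the input to the output. Because their commutation signs are random, one input cannot be correlated with many of their products. On two inputs the observables $\gamma_a\otimes\gamma_a$ commute, and they all equal $1$ on $\Phi$.

### A. Pauli operators with random commutation signs

We call the elements of $[N]$ *letters* and put $\ell=\ln N$. Let $\theta_{aa'}=\theta_{a'a}$, for $a<a'$, be independent uniform signs. Label the basis of $N$ qubits by subsets $U\subseteq[N]$, and define
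$$b_a^\dagger|U\rangle=\mathbf 1[a\notin U]\prod_{a'\in U,\,a'<a}\theta_{aa'}\;|U\cup\{a\}\rangle,\qquad\gamma_a=b_a+b_a^\dagger .$$
The $\gamma_a$ are real symmetric Pauli operators. Operators carrying distinct letters $a,a'$ commute up to the sign $\theta_{aa'}$. Let $\gamma_S$ and $b_S^\dagger$ be ordered products, and let $b_S=(b_S^\dagger)^\dagger$. The $\gamma_S$ are orthonormal for $\tau$.

Let $\mathcal H_p$ be spanned by the sets of size at most $p$, and let $\|X\|_{(p)}$ be the norm of the compression of $X$ to $\mathcal H_p$. Define
$$\kappa_k(p)=\max_{\|c\|_2=1}\Big\|\sum_{|S|=k}c_S\gamma_S\Big\|_{(p)}^2=\max_{\psi,\psi'}\sum_{|S|=k}|\langle\psi|\gamma_S|\psi'\rangle|^2,$$
where $\psi,\psi'$ are unit vectors in $\mathcal H_p$.

**Theorem 5.** *For every $\varepsilon>0$ there is $\eta>0$ such that, with probability tending to one as $N\to\infty$, the following hold for all $1\le p\le N$:*

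- *(a) $\kappa_1(p)\le C\ell^7$;*
- *(b) $\kappa_2(p)\le N^\varepsilon p^{1/2}$;*
- *(c) $\kappa_k(p)\le(N^\varepsilon p^{7/19})^k$ for $1\le k\le N^\eta$;*
- *(d) $\kappa_k(p)\le N(C\ell p/k)^{k/2}$ for all $k\ge1$.*

For fixed $k$ and $p=N$, no bound that is multiplicative under tensor products can improve the exponent $1/2$ in (d), because the operators $\gamma_S\otimes\gamma_S$ commute. The construction needs an exponent below $3/8$, which (c) provides.

### B. The output operators

Let $N=nL$ and divide the letters into $n$ blocks of size $L$. A set of letters is *sparse* if it has at most one letter in each block.

**Lemma 6.** *There are Hermitian matrices $g_a$, with those of block $j$ acting on the $j$th factor of a tensor product, such that the operators $G_S=\gamma_S\otimes\prod_{a\in S}g_a$ satisfy:*

- *(i) $\|\sum_{a\in\text{block }j}\pm g_a\|\le4\sqrt L$ for all signs;*
- *(ii) $\|\sum_Sc_SG_S\|\le2^{k+1}\kappa_k(n)^{1/2}\|c\|_2$, where $S$ ranges over sparse sets of size $k$;*
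- *(iii) $\tau|Y_j|\ge\sqrt L/3$, where $Y_j=\sum_{a\in\text{block }j}G_a\otimes G_a$.*

**Proof.** First let each block be a free semicircular system. It acts on the span of finite strings over the block, and $g_a$ is the operator that prepends $a$, plus its adjoint. Then (i) holds with $2\sqrt L$.

Split $g_a$ into the part joining lengths $2i,2i+1$ and the part joining lengths $2i+1,2i+2$. Apart from a zero summand, either part is a direct sum of copies of $e_a=|a\rangle\langle0|+|0\rangle\langle a|$. Choose a part at random in each block and average. This bounds the norm in (ii) by $2^k$ times the norm with $e_a$ in place of $g_a$.

The latter operator acts on vectors $|U\rangle\otimes|D\rangle$ with $D$ sparse, and it preserves $U\triangle D$. For fixed $U\triangle D$, it is the compression of $\sum_S\pm c_S\gamma_S$ to the sparse sets, which lie in $\mathcal H_n$. Thus (ii) holds with $2^k$.

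In the vacuum trace, $\tau(Y_j^2)=L$ and $\tau(Y_j^4)=2L^2+2L$. Hölder's inequality gives $\tau|Y_j|\ge\tau(Y_j^2)^{3/2}\tau(Y_j^4)^{-1/2}\ge\sqrt L/2$.

Now replace the blocks one at a time by large GUE matrices. We use [15, Theorem 9.1]: almost surely, for every polynomial with coefficients in a unital exact C\*-algebra, the norm at independent normalized GUE matrices converges to the minimal tensor norm at a free semicircular system. Our coefficient algebras are tensor products of matrix algebras and semicircular C\*-algebras, so they are exact. Convergence is uniform on the unit ball of a finite-dimensional space of polynomials. Hence each replacement can be made to lose at most $2^{1/n}$ in (i) and (ii). The two trace moments also converge, which gives (iii). ∎

### C. Proof of Theorem 2

Take $\eta\le10^{-3}$ from Theorem 5(c) with $\varepsilon=10^{-3}$. For a large integer $t$, put
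$$K=\lfloor t^\eta\rfloor,\qquad L=t^2,\qquad n=Kt,\qquad N=Kt^3,\qquad\lambda=\frac1{4t}.$$
Fix signs for which Theorem 5 holds, with a factor $N^{o(1)}$ in (b).

Let $u$ equal $1/2$ with probability $8/9$ and $-1$ otherwise. Its moments $m_k$ satisfy $m_1=1/3$, $m_3=0$ and $|m_k|\le1$. With $d$ the dimension of the $G_S$, define
$$\mathcal N(\rho)=\frac1d\sum_{S\text{ sparse}}m_{|S|}\lambda^{|S|}\operatorname{Tr}[\rho^T\gamma_S]\,G_S .$$

*The map is a covariant channel.* Its Choi matrix is
$$\frac1d\,\mathbb E_u\prod_{j=1}^n(\mathbb 1+u\lambda T_j),\qquad T_j=\sum_{a\in\text{block }j}\gamma_a\otimes\gamma_a\otimes g_a .$$
The $\gamma_a\otimes\gamma_a$ are commuting involutions. So the $T_j$ commute, and $\|T_j\|\le4t$ by Lemma 6(i). The Choi matrix is therefore positive. The map preserves the trace because $G_S$ is traceless for $S\ne\emptyset$.

Conjugation by a Pauli operator $P$ changes $\gamma_S$ and $\gamma_S^T$ by the same sign. Hence $\mathcal N(P\rho P^\dagger)=(P\otimes\mathbb 1)\mathcal N(\rho)(P\otimes\mathbb 1)^\dagger$.

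*One use.* Lemma 6(ii) gives
$$\|d\,\mathcal N(\rho)-\mathbb 1\|\le\sum_{k\ge1,\,k\ne3}z_k,\qquad z_k=t^{-k}\big(\kappa_k(N)\kappa_k(n)\big)^{1/2}.$$
Since $Nn=K^2t^4$, the four parts of Theorem 5 yield
$$\begin{aligned}
z_1&\le t^{-1+o(1)},\\
z_2&\le K^{1/2}t^{-1+o(1)},\\
z_k&\le\big(N^{1/1000}K^{7/19}t^{-5/19}\big)^k\le t^{-k/4}&&(4\le k\le K^2),\\
z_k&\le N(C\ell K/k)^{k/2}\le N2^{-k}&&(k>K^2).
\end{aligned}$$
Thus $\mathcal N$ is $\delta$-flat with $\delta=K^{1/2}t^{-1+o(1)}$.

*Two uses.* The $\gamma_S$ are real and orthonormal, so
$$\omega:=\mathcal N^{\otimes2}(\Phi)=\frac1{d^2}\sum_{F\subseteq[n]}m_{|F|}^2\lambda^{2|F|}\prod_{j\in F}Y_j .$$
The $Y_j$ commute. Under $\pi\otimes\pi$ they are independent and symmetrically distributed. Measuring $\operatorname{sgn}Y_j$ therefore gives mean zero under $\pi\otimes\pi$. Under $\omega$ the mean is
$$m_1^2\lambda^2\,\tau|Y_j|\ge\frac1{432\,t}.$$
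Relative entropy to a product distribution is at least the sum of the marginal relative entropies. By data processing and Pinsker's inequality,
$$\tfrac12D(\omega\|\pi\otimes\pi)\ge\frac n{4(432\,t)^2}\ge10^{-6}\,\frac Kt .$$
For large $t$ this exceeds $\delta^{1-c}$ with $c=\eta/4$.

Finally, the Bell basis produces unitary conjugates of $\omega$ whose average is $\pi\otimes\pi$. The Holevo information of this ensemble is $D(\omega\|\pi\otimes\pi)$. ∎

## IV. Norm bounds beyond the square root

Part (a) of Theorem 5 is proved in Appendix B. For the other parts, we first prove the square-root bound (d). Its strength per degree improves as the degree grows, so we apply it to a high power of the polynomial. The remaining work is to show that taking this power does not enlarge the coefficients too much.

For disjoint sets $S,T$, put $\theta(S,T)=\prod_{a\in S,a'\in T}\theta_{aa'}$. Also put $\sigma(S)=\prod_{a<a'\in S}\theta_{aa'}$, so that $\gamma_S^\dagger=\sigma(S)\gamma_S$. In this section we use only the following two properties of the signs, proved in Appendix A.

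**Lemma 7.** *With probability tending to one, the following hold for every $k$.*

*(R1) For disjoint sets $V_1,\dots,V_k$, integers $r_i\ge0$ and signs $z_a$,*
$$\Big|\sum_S\sigma(S)\prod_{a\in S}z_a\Big|\le\prod_{i:\,r_i>0}N\,(Ck\ell|V_i|/r_i)^{r_i/2},$$
*where $S$ ranges over the subsets of $\bigcup_iV_i$ with $|S\cap V_i|=r_i$.*

*(R2) For $i\le r\le k$, let $\mathcal S_i,\mathcal T_i$ be families of at most $t_i$ nonempty sets of size at most $k$, all these sets being pairwise disjoint. The matrix with entries $\theta(\bigcup_iS_i,\bigcup_iT_i)$, rows in $\prod_i\mathcal S_i$ and columns in $\prod_i\mathcal T_i$ has norm at most $\prod_i(Ck^2\ell t_i)^{1/2}$.*

### A. The square-root bound

Let $A_1,\dots,A_k$ be disjoint nonempty sets of letters, called *classes*. Put $p_i=\min(|A_i|,2p)$.

**Lemma 8.** *For unit vectors $\psi,\psi'\in\mathcal H_p$,*
$$\sum_S|\langle\psi|\gamma_S|\psi'\rangle|^2\le\prod_{i:\,r_i>0}N\,(Ck\ell p_i/r_i)^{r_i/2},$$
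*where $S$ ranges over the subsets of $\bigcup_iA_i$ with $|S\cap A_i|=r_i$.*

**Proof.** Expand $\gamma_S$ into $2^{|S|}$ products $E$ of operators $b_a,b_a^\dagger$. Use Cauchy–Schwarz and the identity $|\langle\psi|E|\psi'\rangle|^2=\langle\psi\otimes\psi'|E\otimes E^\dagger|\psi'\otimes\psi\rangle$. This bounds the sum by
$$2^{\sum_i r_i}\,\langle\psi\otimes\psi'|\sum_S\sigma(S)\prod_{a\in S}Z_a\,|\psi'\otimes\psi\rangle,\qquad Z_a=b_a\otimes b_a^\dagger+b_a^\dagger\otimes b_a .$$
The $Z_a$ are commuting Hermitian operators, and $Z_a^2$ projects onto the pairs $U,U'$ with $a\in U\triangle U'$. The relevant joint eigenvalues therefore lie in $\{0,\pm1\}^N$ and have at most $2p$ nonzero entries. Apply (R1). ∎

With one class, this proves Theorem 5(d).

### B. Diffuse coefficients and weights

Fix $\varepsilon\in(0,1)$, let $N$ be large in terms of $\varepsilon$, and let $k\le N^{\varepsilon^2}$. We write $u\lesssim v$ for $u\le(k\ell)^{Ck}v$.

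For $I\subseteq[k]$, put $A_I=\prod_{i\in I}A_i$, and identify each tuple with its set of letters. A measure $\mu$ on $A_{[k]}$ of mass at most one is *$\alpha$-diffuse* if
$$\mu\{x:x_i\in V_i\text{ for all }i\in I\}\le4\prod_{i\in I}\alpha_i|V_i|^{1/2}\tag{2}$$
for all $I$ and all $V_i\subseteq A_i$. Fix such a measure, with marginals $\mu_I$, and an integer $m\ge1$. Put
$$\Lambda_I=\prod_{i\in I}(1+m\alpha_i).$$
A *configuration* is a subset of $\bigcup_iA_i$ with at most $m$ letters in each class.

A *type* on $I$ is a partition $P$ of $I$, together with a power of two $R_B\in[1,N]$ for each $B\in P$. The number of types is $\lesssim1$. A *weight* of this type is a convex combination of functions
$$x\mapsto\prod_{B\in P}R_B^{1/2}\nu_B(x_B).\tag{3}$$
Here $\nu_B$ is a measure on $A_B$ of mass at most one, under which each letter has marginal at most $1/R_B$.

**Lemma 9.** *Let $w$ be a weight on $A_I$, let $I'\subseteq I$ and let $f\in A_{I\setminus I'}$. For functions $u,u'$ on $A_{I'}$ that vanish where $w(\cdot,f)$ does,*
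$$\Big|\sum_{y\cap y'=\emptyset}\theta(y,y')u(y)u'(y')\Big|\lesssim\sum_y\frac{|u(y)|^2+|u'(y)|^2}{w(y,f)} .$$

**Proof.** The function $w(\cdot,f)$ is dominated by a weight on $A_{I'}$, or by $1$ if $I'$ is empty. So we may assume $I'=I$.

Colour the letters red or blue at random. The sum is $4^{|I|}$ times the expected sum over red $y$ and blue $y'$. Fix a colouring.

Draw one function (3) from the convex combination. For each $B$, draw $t_B=\lceil R_B/(2k)\rceil$ samples from $\nu_B$, where missing mass means no sample. Keep those that meet no other sample. Given its value, a sample is kept with probability at least $1/2$. The product of the resulting families thus contains $y$ with probability
$$\varpi(y)\ge w(y)\prod_B\frac{t_B}{2R_B^{1/2}}.$$

Take two independent product families. Our sum is the expectation of the sum of $\theta(y,y')u(y)u'(y')/(\varpi(y)\varpi(y'))$ over red $y$ in the first and blue $y'$ in the second. By (R2), it is
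$$\lesssim\prod_Bt_B^{1/2}\sum_y\frac{|u(y)|^2+|u'(y)|^2}{\varpi(y)}.$$
The claim follows from $R_B/t_B\le2k$. ∎

We next find weights adapted to an arbitrary random configuration $D$. Give its letters independent uniform marks in $[0,1]$. Put $j_0=\lceil3/\varepsilon\rceil$, and let $W_j$ be the set of letters with mark at most $j/(2j_0)$. Write $\xi=(W_0,\dots,W_{j_0})$ and $W=W_{j_0}$.

**Lemma 10.** *Let $I\ne\emptyset$. For each value of $\xi$ there is a partition of $\operatorname{supp}\mu_I$ into $\lesssim1$ cells, and a positive function $w_\xi$ that agrees on each cell with a weight, such that for all $I'\subseteq I$,*
$$\mathbb E\sum_x\frac{\mu_I(x)\,\mathbf 1[x_{I'}\subseteq D\setminus W]}{w_\xi(x)}\lesssim N^{2\varepsilon k+|I\setminus I'|}\Lambda_I .$$

**Proof.** Let $\mathbb E_j$ and $\mathbb P_j$ condition on $W_0,\dots,W_j$. Put
$$\rho_j(y)=\mathbb P_j(y\subseteq D\setminus W_j),\qquad r_j(x)=\sum_{I'\subseteq I}N^{-|I\setminus I'|}\rho_j(x_{I'}).$$
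Then $r_j(x)$ is a supermartingale bounded by $2^k$. Call $x$ *stable at time $j<j_0$* if
$$\mathbb E_j\sqrt{r_{j+1}(x)}\ge N^{-\varepsilon k}\sqrt{r_j(x)} .$$
For a real tensor $c$ on $A_I$, a partition $P$ of $I$ and $q=km+1$, define
$$\|c\|_P=\max_{\|h_B\|_2=1}\sum_xc(x)\prod_{B\in P}h_B(x_B),\qquad[c]_q=\max_Pq^{|P|/2}\|c\|_P.\tag{4}$$

*Step 1: for every $c\ge0$,*
$$\sum_{x\text{ stable at }j}c(x)\sqrt{r_j(x)}\lesssim N^{\varepsilon k}[c]_q.\tag{5}$$
Let $\Psi(U)=\mathbb P_j(W_{j+1}\setminus W_j=U)^{1/2}$. Each letter of $D\setminus W_j$ enters this increment independently with some probability $s\in[1/(2j_0),1/2]$. If the increment is $U$ and $y\cap U=\emptyset$, then
$$\Psi(U\cup y)^2=\Big(\frac s{1-s}\Big)^{|y|}\Psi(U)^2\rho_{j+1}(y).$$
Take independent standard Gaussians $\zeta_a$, and put $\zeta_U=\prod_{a\in U}\zeta_a$ and $F=\sum_U\Psi(U)\zeta_U$. Gaussian monomials have nonnegative means, so
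$$\mathbb E_j\sqrt{\rho_{j+1}(y)}\lesssim\sum_{U\cap y=\emptyset}\Psi(U)\Psi(U\cup y)\le\mathbb E_\zeta[F^2\zeta_y].$$
The polynomial $F$ has degree at most $km$ and $L_2$ norm one. Hypercontractivity gives $\|F^2\|_{L_{q/(q-1)}}\le e^2$.

Contracting $c$ with the constant vector $N^{-1/2}$ in each class of $I\setminus I'$ does not increase $[c]_q$. Hölder's inequality and Lemma 14 in Appendix C therefore give $\sum_xc(x)\mathbb E_j\sqrt{r_{j+1}(x)}\lesssim[c]_q$. This implies (5).

*Step 2: weights for the stable tuples.* Let $\mathcal K$ be the compact convex set of sums of one weight of each type. Put $a(x)=\mu_I(x)r_j(x)$ for stable $x$, and $a(x)=0$ otherwise. Let $w^*\in\mathcal K$ minimize $v=\sum_xa(x)/w^*(x)$. We claim that
$$v\lesssim N^{2\varepsilon k}\Lambda_I.\tag{6}$$
Assume $v>0$, and put $y=\sqrt a/(w^*\sqrt v)$, with $y=0$ where $a=0$. First-order optimality gives $\sum_xy(x)^2w(x)\le1$ for all $w\in\mathcal K$. We estimate the partition norms of $c=\sqrt{\mu_I}\,y$.

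Fix $P$ and nonnegative unit vectors $h_B$. For a tuple in $A_B$, consider the marginals of its letters under $h_B^2$. Let $s$ be the largest, and let $i$ be a class attaining it. Let $R$ be the largest power of two not exceeding $\min(N,1/s)$. Split $h_B$ according to $(i,R)$.

The square of each piece has letter marginals at most $1/R$. Its letters in class $i$ lie in a set of size at most $2R$. For one piece from each $B$, Cauchy–Schwarz, (2) and the property of $y$ give
$$\Big(\sum_xc(x)\prod_Bh_B(x_B)\Big)^2\le4\prod_B\alpha_{i_B}(2R_B)^{1/2}\cdot\prod_BR_B^{-1/2}.$$
There are $\lesssim1$ choices of pieces, so $[c]_q^2\lesssim\Lambda_I$. For this $c$, the left side of (5) equals $\sqrt v$. This proves (6).

*Step 3: the cells.* Assign $x$ to the first time $j$ at which it is stable, and to the type whose summand in $w^*(x)$ is largest. Let $w_\xi(x)$ be that summand. These choices are determined at time $j$. By (6) and the supermartingale property, such tuples contribute $\lesssim N^{2\varepsilon k}\Lambda_I$ to
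$$\mathbb E\sum_x\mu_I(x)r_{j_0}(x)/w_\xi(x).$$
Iterating the definition of stability gives $\mathbb E[r_{j_0}(x);\,x\text{ never stable}]\le2^kN^{-3k}$. These remaining tuples form one more cell, with the constant weight $N^{-k}$. They contribute at most one. The lemma follows from the definition of $r_{j_0}$. ∎

### C. Creation operators

Let $\Gamma(I)$ be the least constant such that
$$Q(\varphi):=\sum_e\Big\|\sum_{x\in A_I}\sum_Tc(x,e,T)\,b_x^\dagger P_e\varphi_T\Big\|^2\le\Gamma(I)\|\varphi\|^2 .$$
Here $e,T$ range over arbitrary finite sets, and $\sum_{e,T}|c(x,e,T)|^2\le\mu_I(x)$. The $\varphi_T$ are supported on configurations, and $\|\varphi\|^2=\sum_T\|\varphi_T\|^2$. The $P_e$ are diagonal projectors depending only on classes outside $I$.

**Lemma 11.** *We have $\Gamma(I)\le N^{C\varepsilon k}\Lambda_I$.*

**Proof.** Cauchy–Schwarz gives $\Gamma(\emptyset)\le1$. Let $I\neq\emptyset$ and $\|\varphi\|=1$. Apply Lemma 10 to the law $\sum_T|\varphi_T(D)|^2$.

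For any vector $\chi$, put $\chi^\xi(D)=\mathbb P(\xi|D)^{1/2}\chi(D)$, so that $\sum_\xi\|\chi^\xi\|^2=\|\chi\|^2$. If $\mathbb P(\xi|D)>0$ and $x\cap D=\emptyset$, then $\mathbb P(\xi|D\cup x)=2^{-|I|}\mathbb P(\xi|D)$. Hence
$$\langle\chi|b_x^\dagger|\chi'\rangle=2^{|I|/2}\sum_\xi\langle\chi^\xi|b_x^\dagger|\chi'^{\,\xi}\rangle .$$
By duality, $Q(\varphi)\le2^k\sum_\xi Q(\varphi^\xi)$.

For each $\xi$, split the sum over $x$ into cells and include the cell in the index $e$. This costs a factor $\lesssim1$. Expand the squares into sums over pairs $x,x'$ in the same cell. Let $Q^\xi_{I'}$ collect the pairs that differ exactly in the classes of $I'$. We bound it in two ways.

*First bound.* Write $x=(y,f)$ and $x'=(y',f)$, with $y,y'\in A_{I'}$ disjoint. Up to signs depending separately on $x$ and on $x'$,
$$b_xb_{x'}^\dagger=\theta(y,y')\,b_{y'}^\dagger(b_fb_f^\dagger)b_y .$$
Insert the basis $|U\rangle$ at the diagonal projector $b_fb_f^\dagger$. Only $U\supseteq W$ contributes, because both $U\cup y$ and $U\cup y'$ must contain $W$.

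For fixed $e,f,T,T',U$, we obtain a sum as in Lemma 9, over $y,y'$ disjoint from $U$, with
$$|u(y)|\le|c(x,e,T)|\,|\varphi^\xi_{T'}(U\cup y)|,\qquad|u'(y')|\le|c(x',e,T')|\,|\varphi^\xi_T(U\cup y')| .$$
Apply Lemma 9 with the weight of the cell, sum over all indices, and use Lemma 10. This gives
$$\sum_\xi|Q_{I'}^\xi|\lesssim N^{2\varepsilon k+|I\setminus I'|}\Lambda_I.\tag{7}$$

*Second bound.* The sum $\sum_{I''\subseteq I'}Q^\xi_{I''}$ collects all pairs that agree outside $I'$. It has the form that defines $\Gamma(I')$, with $f$ included in $e$ and projectors $b_fb_f^\dagger P_e$. Inclusion–exclusion gives
$$\sum_\xi|Q_{I'}^\xi|\le2^k\max_{I''\subseteq I'}\Gamma(I'').\tag{8}$$

Use (7) when $|I\setminus I'|\le\varepsilon k$, and (8) otherwise. We get
$$\Gamma(I)\lesssim N^{3\varepsilon k}\Lambda_I+\max_{I''\subseteq I,\ |I''|<|I|-\varepsilon k}\Gamma(I''),$$
where an empty maximum is zero. The recursion has depth at most $1+1/\varepsilon$. Since $k\le N^{\varepsilon^2}$, the accumulated factor $(k\ell)^{Ck/\varepsilon}$ is at most $N^{2C\varepsilon k}$. ∎

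### D. Taking powers

**Proposition 12.** *Let $X=\sum_{x\in A_{[k]}}c(x)\gamma_x$, where $|c|^2$ is $\alpha$-diffuse. For $M\ge1$ and $v_i\ge(p_i/M)^{1/2}$,*
$$\|X\|_{(p)}^2\le N^{C\varepsilon k}\prod_{i=1}^k\Big(\frac M{v_i}+v_i+v_iM\alpha_i\Big).$$

**Proof.** The real and imaginary parts of $X$ have coefficients dominated by $|c|$, so we may assume $X$ is Hermitian. Let $m=2\lceil M\ell\rceil$, write $X^m=\sum_Sf(S)\gamma_S$, and put $\Omega(S)=\prod_iv_i^{|S\cap A_i|}$. For a unit vector $\psi\in\mathcal H_p$, the inequalities of Jensen and Cauchy–Schwarz give
$$\langle\psi|X|\psi\rangle^{2m}\le\sum_S\Omega(S)|f(S)|^2\cdot\sum_S\frac{|\langle\psi|\gamma_S|\psi\rangle|^2}{\Omega(S)},\tag{9}$$
where $S$ ranges over configurations. By Lemma 8 and $p_i/v_i^2\le m$, the second factor is at most
$$\Big(1+\sum_{r=1}^mN(Ck\ell m/r)^{r/2}\Big)^k\le(Ck\ell)^{km}.$$

Viewing $\Omega$ as a diagonal operator, the first factor is $\|\Omega^{1/2}X^m|\emptyset\rangle\|^2$. Write $X=\sum_IX_I$, where $X_I$ creates a letter in each class of $I$ and annihilates one in each other class. Apply Lemma 11 to $\varphi_T=b_T\chi$, with $T\in A_{[k]\setminus I}$. For $\chi$ supported on configurations, this gives
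$$\|X_I\chi\|^2\le N^{C\varepsilon k}\Lambda_I\,m^{k-|I|}\|\chi\|^2.$$
Conjugation by $\Omega^{1/2}$ multiplies $X_I$ by $\prod_{i\in I}v_i^{1/2}\prod_{i\notin I}v_i^{-1/2}$. Sum over $I$, apply the resulting bound $m$ times, and take the $m$th root of (9). ∎

### E. Proof of Theorem 5(b) and (c)

Assign the letters to $k$ classes at random. A $k$-set meets every class with probability $k!/k^k\ge e^{-k}$. At the cost of a factor $e^k$ in norm, it therefore suffices to treat polynomials indexed by $A_{[k]}$, with $\|c\|_2=1$. We prove the bounds with $C\varepsilon$ in place of $\varepsilon$, which is enough.

*Part (b).* Put $j^*=\lceil\log p\rceil$. Give a letter level $j<j^*$ if its marginal under $|c|^2$ lies in $(2^{-j-1},2^{-j}]$, and level $j^*$ otherwise. Split $X$ into $O(\ell^2)$ pieces according to the levels $(j_1,j_2)$, and restrict the classes accordingly.

For each piece, $p_i\le2^{j_i+1}$. The piece is diffuse with $\alpha_i=2^{-j_i/2}$, because the minimum of two numbers is at most their geometric mean. Take
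$$M=2^{\min(j_1,j_2)/2},\qquad v_i=(2^{j_i+1}/M)^{1/2}.$$
Then $M\alpha_i\le1$ and $M/v_i\le v_i$. The product in Proposition 12 is at most $9v_1v_2\le18\sqrt{2p}$.

*Part (c).* Put $M=(2p)^{5/19}$. For $1\le R\le2p$, define
$$v(R)=\max\{M^{1/5},(R/M)^{1/2}\},\qquad\phi(R)=\min\{R,(v(R)M^{7/5})^{1/2}\}.$$
Direct substitution gives $\phi(R)\le M^{2/5}R^{1/2}$ and $\phi(R)\le(2p)^{7/19}$. For $R\ge M^{4/5}$ it also gives
$$M/v(R)\le\phi(R),\qquad v(R)\le\phi(R),\qquad v(R)M^{7/5}=\phi(R)^2.\tag{10}$$
For a set $V$, write $\phi(V)=\phi(\min(|V|,2p))$. Let $B_k$ be the least constant such that
$$\|X\|_{(p)}^2\le B_k\|c\|_2^2\prod_i\phi(A_i)$$
for all classes and coefficients. We have $B_0=1$. For $k\ge1$, take an extremal example with $\|c\|_2=1$.

Suppose some class has $|A_i|\le M^{4/5}$, so that $\phi(A_i)=|A_i|$. Write $X=\sum_{a\in A_i}\gamma_aX_a$. Fixing the occupation of $a$ turns $X_a$ into a polynomial of degree $k-1$, compressed to at most $p$ other letters. Cauchy–Schwarz over $a$ gives $B_k\le B_{k-1}$.

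Otherwise, repeatedly remove from $c$ any box $\{x:x_i\in V_i\text{ for }i\in I\}$ whose remaining mass $s$ exceeds $4\prod_{i\in I}\phi(V_i)/\phi(A_i)$. By the definition of $B_k$, that piece has norm at most $\frac s2(B_k\prod_i\phi(A_i))^{1/2}$. The removed pieces together thus have at most half the norm of $X$.

The remainder is diffuse with $\alpha_i=M^{2/5}/\phi(A_i)$. Proposition 12 with $v_i=v(p_i)$, together with (10), bounds its squared norm by $N^{C\varepsilon k}\prod_i3\phi(A_i)$.

In both cases $B_k\le\max\{B_{k-1},N^{C\varepsilon k}\}$. Induction proves (c). ∎

## Appendix A: Proof of Lemma 7

A matrix $E$ of independent signs with at most $t$ rows and columns satisfies
$$\mathbb E\|E\|^{2q}\le(C(t+q))^q\tag{11}$$
for every integer $q\ge1$. This follows by integrating the standard tail bound [18, Theorem 4.4.5]. We also use that a product of the signs $\theta_{aa'}$ has mean $0$ or $1$.

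*Proof of (R1).* We may assume $1\le r_i\le|V_i|$ and $|V_1|\le\dots\le|V_k|$. Put $v=|V_k|$ and $r=r_k$. Let $F$ be the maximum over $z$ of the absolute value of the sum for the first $k-1$ sets, with $F=1$ if $k=1$.

The full sum equals $\sum_{T\subseteq V_k,|T|=r}f(T)\sigma(T)$, where $|f|\le F$. Neither $f$ nor $F$ depends on the signs inside $V_k$. Condition on all other signs.

Partition $V_k$ uniformly at random into $r$ nearly equal parts, of size at most $t=\lceil v/r\rceil$. Every $T$ meets all parts with the same probability, which is at least $r!/r^r\ge e^{-r}$.

Fix a partition, and expand the $2q$th moment of the sum over such $T$. We get an upper bound by replacing $f$ with $F$ and keeping only the signs between consecutive parts. The sum then becomes $F\,\mathbf 1^TE_1\cdots E_{r-1}\mathbf 1$, with independent sign matrices $E_i$. By (11), the full sum has $L_{2q}$ norm at most
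$$Fe^rt\,(C(t+q))^{(r-1)/2}.$$
It exceeds $e^r$ times this bound with probability at most $e^{-2qr}$.

For given $k,v$, there are at most $N^{Ckv}$ choices of the data. Take $q=\lceil C'k\ell v/r\rceil$ with $C'$ large. A union bound and induction on $k$ prove (R1).

*Proof of (R2).* Assume $t_1\le\dots\le t_r=t$, and let $E_i$ be the matrix for the first $i$ pairs of families, with $E_0=1$. The $(S,T)$ block of $E_r$, for $S\in\mathcal S_r$ and $T\in\mathcal T_r$, is $\theta(S,T)$ times $E_{r-1}$ multiplied on both sides by diagonal sign matrices.

The signs $\theta(S,T)$ are independent of each other and of those matrices. Expanding the trace and averaging over these signs gives
$$\mathbb E\operatorname{Tr}(E_rE_r^T)^q\le N^{k+1}\|E_{r-1}\|^{2q}(C(t+q))^q .$$
For given $k,t$, there are at most $N^{Ck^2t}$ choices of the data. Take $q=\lceil C'k^2\ell t\rceil$. By Markov's inequality and a union bound, $\|E_r\|\le(Ck^2\ell t)^{1/2}\|E_{r-1}\|$ for all choices simultaneously, with probability tending to one. ∎

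## Appendix B: Linear polynomials

Write $X_V=\sum_{a\in V}\gamma_a$ and $\|Y\|_2^2=\tau(Y^\dagger Y)$.

**Lemma 13.** *With probability tending to one, $\|X_V\|\le3\ell^3|V|^{1/2}$ for all $V$.*

Theorem 5(a) follows from this. Split the coefficients into real and imaginary parts, remove their signs by a diagonal Pauli conjugation, sort them and sum by parts. This loses a factor $C\sqrt\ell$ in norm.

**Proof.** *A property of the signs.* Let $\Pi=\mathbf 1[X_B\ge u]$ be a spectral projector with $\tau(\Pi)\le e^{-\ell^6}$. Call a pair of distinct letters $a,a'\notin B$ *bad* if
$$\|\Pi\gamma_a\gamma_{a'}\Pi\|_2^2>\tau(\Pi)^{7/4}.$$
Conjugation by $\gamma_a\gamma_{a'}$ flips the generators in $B$ by uniform signs. Given the signs inside $B$, the left side therefore has mean $\tau(\Pi)^2$. So a pair is bad with probability at most $e^{-\ell^6/4}$, independently for disjoint pairs.

There are at most $N^{Cv}$ choices of $(B,\Pi)$ with $|B|\le v$. Take a union bound over families of disjoint bad pairs. With probability tending to one, for all $v,B,\Pi$, some set of at most $Cv\ell^{-5}$ letters meets every bad pair.

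*Choice of a spectral level.* Let $V$ maximize $\Lambda=\|X_V\|/|V|^{1/2}$, and suppose $\Lambda>3\ell^3$. Put $X=X_V$, $v=|V|$, $H=\|X\|$ and $s(u)=\tau(\mathbf 1[X\ge u])$.

The moments of $X$ are at most those of a sum of $v$ independent signs, so $s(H/2)\le e^{-\Lambda^2/8}\le e^{-\ell^6}$. The spectrum is symmetric, so $s(H)\ge2^{-N}$. Divide $[H/2,H]$ into $C\ell$ intervals of length $2\Delta$. One of them, $[u-2\Delta,u]$, satisfies $s(u-2\Delta)\le s(u)^{2/3}$. Let $E=\mathbf 1[X\ge u]$.

*Removing a small part.* Since $v\ge\Lambda^2$, we can divide $V$ into $C\ell^2$ nearly equal parts. By maximality of $\Lambda$, and for a large enough constant, each part $A$ has $\|X_A\|\le\Delta/2$.

Fix $A$, and put $B=V\setminus A$ and $\Pi=\mathbf 1[X_B\ge u-\Delta]$. Weyl's inequality gives
$$\tau(\Pi)\le s(u-2\Delta)\le\min\{\tau(E)^{2/3},e^{-\ell^6}\}.$$
Comparing eigenvalues in the eigenbases of $X_B$ and $X$ gives $\|(\mathbb 1-\Pi)E\|_2\le\|X_AE\|_2/\Delta$. Hence $\|X_AE\|_2\le2\|X_A\Pi E\|_2$.

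Delete at most $Cv\ell^{-5}$ letters from $A$ to obtain a set $A'$ with no bad pair. Maximality gives $\|X_{A\setminus A'}\|\le CH\ell^{-5/2}$. Expanding $X_{A'}^2$ gives
$$\|X_{A'}\Pi E\|_2^2\le v\,\tau(E)+N^2\tau(E)^{1/2}\tau(\Pi)^{7/8}\le2v\,\tau(E).$$
Sum over the parts and use $\|XE\|_2\ge\frac H2\|E\|_2$. We obtain $H\le C\ell^2(\sqrt v+H\ell^{-5/2})$. For large $N$ this gives $\Lambda\le C\ell^2$, a contradiction. ∎

## Appendix C: Gaussian moments

We need Latała's upper bound [12] with explicit dependence on the degree. The proof uses the PAC-Bayesian method of [13]. The notation is that of (4).

**Lemma 14.** *Let $c$ be a real tensor on $A_I$, with $|I|\le k\le q$. Then*
$$\Big\|\sum_xc(x)\zeta_x\Big\|_{L_q}\le(Ck^2)^k[c]_q .$$

**Proof.** Let $c(\zeta)$ be $c$ contracted with a Gaussian vector in its last index. By iteration, it suffices to prove $\|[c(\zeta)]_q\|_{L_q}\le Ck^2[c]_q$, where $[\,\cdot\,]_q$ of a scalar is its absolute value. This is clear for a tensor of order one. There are at most $k^k$ partitions and $k^{k/q}\le k$, so we may fix a partition $P$ of the remaining indices, with $r\ge1$ parts.

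The function $\zeta\mapsto\|c(\zeta)\|_P$ has Lipschitz constant at most $q^{-(r+1)/2}[c]_q$. By Gaussian concentration, its deviation from the mean has $L_q$ norm at most $Cq^{-r/2}[c]_q$.

To bound the mean, fix unit vectors $h_B$. Let $\vartheta_B$ be independent Gaussian vectors with means $h_B$ and covariance $\mathbb 1/(rq)$. Their joint law has relative entropy $r^2q/2$, in nats, from the centred law. Expand according to the number $i$ of parts that receive noise. These parts merge with the last index into a single part, so
$$\mathbb E_\vartheta\|c(\vartheta,\cdot)\|_2^2\le\sum_{i=0}^r\binom ri(rq)^{-i}q^{-(r-i+1)}[c]_q^2\le e\,q^{-r-1}[c]_q^2=:\Sigma .$$
For each $\vartheta$ and $s>0$, the function $\exp\big(s\,c(\vartheta,\zeta)-s^2\|c(\vartheta,\cdot)\|_2^2/2\big)$ has mean one in $\zeta$. Also $\mathbb E_\vartheta c(\vartheta,\zeta)=c(h,\zeta)$. The Gibbs variational inequality and Jensen's inequality therefore give
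$$\mathbb E_\zeta\max_hc(h,\zeta)\le\frac{r^2q}{2s}+\frac{s\Sigma}2 .$$
The best $s$ yields $r\sqrt e\,q^{-r/2}[c]_q$, as required. ∎
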